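\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\db}{\bar\partial}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}

\title[Optimal weighted Poincar\'e inequalities for $\db$]{Optimal weighted Poincar\'e inequalities for the Cauchy--Riemann operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We characterize the best constant in a general class of weighted $L^2$ estimates for $\db$ on pseudoconvex domains, and we show that each of them holds in every dimension as soon as it holds in the plane. We also find the optimal constant, in terms of the circumradius, in H\"ormander's estimate on bounded domains. The main step is a duality between a family of weighted Wirtinger inequalities and a differential inequality of Riccati type.
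\end{abstract}

\maketitle

\section{Introduction}

A classical theorem of Payne and Weinberger \cite{PW} (see also \cite{B}) gives the sharp bound for the Poincar\'e constant of a convex set $\Omega\subset\R^n$ of diameter $d$. Ferone, Nitsch and Trombetti \cite{FNT} proved the corresponding bound for every exponent $p>1$ and every log-concave weight $e^{-\vp}$. For $p=2$ it reads
\begin{equation}\label{eq_real}
\inf_{k\in\R}\int_\Omega|u-k|^2e^{-\vp}\le\frac{d^2}{\pi^2}\int_\Omega|Du|^2e^{-\vp}.
\end{equation}
Behind \eqref{eq_real} there is a general principle. By cutting $\Omega$ into thin convex pieces, one sees that the best constant in any dimension is the best constant in a class of one-dimensional weighted Wirtinger inequalities.

Inequality \eqref{eq_real} has a complex counterpart, due to H\"ormander \cite[Theorem 2.2.3]{H}. If $\Omega\subset\C^n$ is bounded and pseudoconvex, $\vp$ is plurisubharmonic and $f\in L^2(\Omega,e^{-\vp})$ is a $\db$-closed $(0,q)$-form, $1\le q\le n$, then the equation $\db u=f$ has a solution such that
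\begin{equation}\label{eq_hor}
\int_\Omega|u|^2e^{-\vp}\le C_{\Omega,q}\int_\Omega|f|^2e^{-\vp}.
\end{equation}
Here $C_{\Omega,q}$ denotes the least constant which works for all $\vp$ and $f$, and H\"ormander's bound is $C_{\Omega,q}\le e\,d^2/q$. For $q=1$ this is a Poincar\'e inequality in which holomorphic functions take the place of constants. The slicing argument does not carry over, since each cut would have to preserve infinitely many orthogonality conditions.

Many variants of \eqref{eq_hor} are known (see \cite{DF,OT,Be,BC} and the survey \cite{MV}). They are usually proved by \emph{twisting}: one inserts auxiliary weights depending on a plurisubharmonic function $t$, and one requires them to satisfy an ordinary differential inequality. In some cases the resulting constant is known to be optimal, because it is matched by a one-dimensional example. This was shown in \cite{Bl1,GZ} for the Ohsawa--Takegoshi theorem, and in \cite{Bl2} for the estimates of Donnelly--Fefferman and Berndtsson. Here we prove that this always happens.

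We need some notation. For a smooth real function $t$ we consider the Hermitian matrices $Lt=(t_{z_j\bar z_k})$ and $\Gamma t=(t_{z_j}t_{\bar z_k})$. The forms $d\bar z_H$, with $H$ an increasing multi-index, are orthonormal. Given a Hermitian matrix $\Theta$ and $(0,q)$-covectors $\xi$ and $f$, we set
$$
\Theta[\xi]=\sum_{|H|=q-1}\ \sum_{j,k}\Theta_{jk}\,\xi_{jH}\overline{\xi_{kH}},\qquad
|f|^2_\Theta=\sup_\xi\big(2\,\mathrm{Re}\langle f,\xi\rangle-\Theta[\xi]\big)\in[0,+\infty].
$$
When $q=1$ and $\Theta>0$, $|f|_\Theta$ is the length of $f$ in the metric $\Theta$.

Throughout the paper $I\subset\R$ is an open interval, and $w>0$ and $a,b,c\ge0$ are continuous functions on $I$. We call a constant $C>0$ \emph{admissible} in dimension $n$ and degree $q$ if it has the following property. Let $\Omega\subset\C^n$ be pseudoconvex, let $t:\Omega\to I$ and $\vp:\Omega\to\R$ be smooth and plurisubharmonic, and let $f\in L^2_{\rm loc}(\Omega)$ be a $\db$-closed $(0,q)$-form. Then $\db u=f$ has a solution with
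\begin{equation}\label{eq_gen}
\int_\Omega|u|^2\,w(t)\,e^{-\vp}\le C\int_\Omega|f|^2_\Theta\,e^{-\vp},\qquad
\Theta=a(t)\,Lt+b(t)\,\Gamma t+c(t)\,L\vp,
\end{equation}
whenever the right hand side is finite. For instance, the Donnelly--Fefferman estimate corresponds to $I=(-\infty,0)$, $w=1$, $a=1/|t|$, $b=1/t^2$, $c=0$. No monotonicity or convexity of $w,a,b,c$ is assumed.

\begin{theorem}[Main Theorem]\label{teo_main}
For any $C>0$ the following statements are equivalent.
\begin{itemize}
\item[(i)] $C$ is admissible in every dimension and in every degree.
\item[(ii)] $C$ is admissible for $n=q=1$.
\item[(iii)] For every $C'>C$ and every compact interval $I_0\subset I$ there exist $A,s\in C^1(I_0)$ such that, with $h=C'/w$,
\begin{equation}\label{eq_ric}
A\ge a,\quad s\ge c,\quad 0<s<h,\quad A'\ge b+\frac{(A+s')^2}{4s}+\frac{(A-s')^2}{4(h-s)}.
\end{equation}
\end{itemize}
\end{theorem}

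Thus the reduction to one dimension does hold for $\db$, although no slicing is available. Moreover, every true estimate of the form \eqref{eq_gen} can be proved by twisting, with its best constant. The implication from (iii) to (i) is a version of the method of Berndtsson and Charpentier \cite{BC}, as developed by Chen \cite{C} and B\l ocki \cite{Bl1}. The new part is the implication from (ii) to (iii). It is of a different nature from the known converses of H\"ormander's theorem (see \cite{DNW} and the references given there), which deduce from an estimate that the weight is plurisubharmonic.

When $w=1$ and $c=0$ the best choice in \eqref{eq_ric} is $s=h/2$ (see \eqref{eq_square}), and one is left with a Riccati inequality. Solving it by Bessel functions leads to the sharp form of \eqref{eq_hor}. We denote by $j_\nu$ the first positive zero of the Bessel function $J_\nu$. Recall that $\Omega$ is \emph{balanced} if $\zeta\Omega\subset\Omega$ for all $\zeta\in\C$ with $|\zeta|\le1$.

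\begin{theorem}\label{teo_hor}
If a pseudoconvex domain $\Omega\subset\C^n$ lies in a ball of radius $R$, then for $1\le q\le n$
\begin{equation}\label{eq_sharp}
C_{\Omega,q}\le\frac{4R^2}{j_{q-1}^2}.
\end{equation}
Equality holds for the ball itself, for all $n$ and $q$. For every bounded balanced pseudoconvex domain of diameter $d$ one has $C_{\Omega,1}=d^2/j_0^2$.
\end{theorem}

So $j_0=2.4048\ldots$ plays for $\db$ the role that $\pi$ plays in \eqref{eq_real}. By Jung's theorem one can always take $R=d/\sqrt2$. Hence H\"ormander's factor $e/q$ may be replaced by $2/j_{q-1}^2$, which is $0.3458\ldots$ for $q=1$ and has the correct order $q^{-2}$ for large $q$. For $n=1$ the link between $\db$ and the first Dirichlet eigenvalue is classical (compare \cite{AH}), but we are not aware of an earlier determination of the constant for $q<n$. In general $R$ cannot be replaced by $d/2$, see Remark \ref{rem_diam}.

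The necessity of (iii) also tells when an estimate fails. We give one example.

\begin{corollary}\label{cor_gz}
Let $I=(-\infty,0)$, let $w$ be integrable near $0$, and set $W(\tau)=\int_\tau^0w$. The estimate
\begin{equation}\label{eq_hardy}
\int_\Omega|u|^2\,w(t)\,e^{-\vp}\le C\int_\Omega|f|^2_{Lt}\,W(t)\,e^{-\vp}
\end{equation}
has no constant $C<1$ which is admissible in all dimensions and degrees. The constant $C=1$ has this property if and only if
\begin{equation}\label{eq_gz}
w(\tau)\int_\tau^0W\le W(\tau)^2\qquad\text{for all }\tau<0.
\end{equation}
\end{corollary}

Up to a change of variables and the strictness of the inequality, \eqref{eq_gz} is the hypothesis under which Guan and Zhou \cite{GZ} prove their optimal extension theorem. For \eqref{eq_hardy} it is therefore necessary as well as sufficient.

As in \cite{PW,FNT}, the core of the proof is a statement on weighted Wirtinger inequalities.

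\begin{proposition}\label{pr_wirtinger}
Let $C>0$ and assume that
\begin{equation}\label{eq_wirtinger}
\int_0^\ell\big(a(t)t''+b(t)t'^2+c(t)\vp''\big)y^2\,dx\le
C\int_0^\ell\frac{\big(y'-\frac12(\vp'-\gamma')y\big)^2+\gamma''y^2}{w(t)}\,dx
\end{equation}
for all $\ell>0$, all smooth convex functions $t:[0,\ell]\to I$ and $\vp,\gamma:[0,\ell]\to\R$, and all real $y\in C_c^\infty(0,\ell)$. Then statement {\rm(iii)} of Theorem \ref{teo_main} holds.
\end{proposition}

The case $\gamma=0$ of \eqref{eq_wirtinger} is the dual form of a Wirtinger inequality with log-concave weight. The second convex function $\gamma$ is peculiar to the complex problem. It comes from weights with many small logarithmic poles. Weights of this kind are reminiscent of the counterexamples to $L^p$ estimates in \cite{FS}.

Section \ref{sec_wirtinger} contains the proof of Proposition \ref{pr_wirtinger}. In Section \ref{sec_main} we go from the plane to \eqref{eq_wirtinger}, and from \eqref{eq_ric} to $\C^n$. Theorem \ref{teo_hor} and Corollary \ref{cor_gz} are proved in Section \ref{sec_app}.

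\section{Proof of Proposition \ref{pr_wirtinger}}\label{sec_wirtinger}

We use two lemmata. The first one turns \eqref{eq_wirtinger} into a linear inequality on a convex cone. The second one identifies the dual problem with \eqref{eq_ric}, by a separation argument in the spirit of \cite{HL}.

\begin{lemma}\label{lem_cone}
Under the assumption of Proposition \ref{pr_wirtinger}, let $M,K,Q,E,F\ge0$ and $P,S$ be real functions in $C_c^\infty(I)$ such that $P^2\le QE$, $S^2\le QF$ and
\begin{equation}\label{eq_system}
Q'=M+P+S,\qquad (S-P)'=K+F-E.
\end{equation}
Then
\begin{equation}\label{eq_linear}
\int_I(aM+bQ+cK)\,d\tau\le C\int_I\frac Ew\,d\tau .
\end{equation}
\end{lemma}

\begin{proof}
Choose $[\alpha,\beta]\subset I$ and $\zeta\in C_c^\infty(\alpha,\beta)$ such that $\zeta=1$ near the supports of the seven functions. For $\delta>0$ we set
$$
Q_\delta=Q+\delta,\qquad m(\tau)=\exp\int_\alpha^\tau\frac M{Q_\delta}.
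$$
Let $t$ solve $t'=m(t)$, $t(0)=\alpha$. It maps some interval $[0,\ell]$ diffeomorphically onto $[\alpha,\beta]$, and it is convex because $m$ is nondecreasing. From now on all functions of $\tau$ are evaluated at $\tau=t(x)$, so that $d\tau=m\,dx$.

Let $y_0=\sqrt{Q_\delta/m}$. Since $t''=m^2M/Q_\delta$, the first equation in \eqref{eq_system} gives
\begin{equation}\label{eq_y0}
t''y_0^2=mM,\qquad t'^2y_0^2=mQ_\delta,\qquad \frac{2y_0'}{y_0}=m\,\frac{P+S}{Q_\delta}.
\end{equation}
We define $\vp$ and $\gamma$, both vanishing at $0$ together with their first derivatives, by
$$
\vp''y_0^2=m\Big(K+F-\frac{S^2}{Q_\delta}\Big),\qquad \gamma''y_0^2=m\Big(E-\frac{P^2}{Q_\delta}\Big).
$$
They are smooth and convex, and $\vp''y_0^2\ge mK$. By \eqref{eq_y0} and the second equation in \eqref{eq_system},
$$
\frac d{dx}\,\frac{S-P}{y_0^2}=\frac m{y_0^2}\Big(K+F-E-\frac{S^2-P^2}{Q_\delta}\Big)=\vp''-\gamma''.
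$$
As $S-P$ vanishes at $\alpha$, we get $\vp'-\gamma'=(S-P)/y_0^2=m(S-P)/Q_\delta$. Therefore
$$
\Big(y_0'-\frac12(\vp'-\gamma')y_0\Big)^2+\gamma''y_0^2=m\,\frac{P^2}{Q_\delta}+\gamma''y_0^2=mE.
$$
We now use $y=\zeta y_0$ in \eqref{eq_wirtinger}. Away from the supports of the seven functions, both terms on the left of the last identity vanish and $Q_\delta=\delta$. So the numerator on the right of \eqref{eq_wirtinger} equals $m(E+\delta\zeta'^2)$ everywhere, and
$$
\int_\alpha^\beta(aM+bQ+cK)\,d\tau\le C\int_\alpha^\beta\frac{E+\delta\zeta'^2}w\,d\tau .
$$
Since $\zeta$ does not depend on $\delta$, we obtain \eqref{eq_linear} as $\delta\to0$.
\end{proof}

For $A,s\in C^1(I_0)$ and a continuous function $h$ we introduce the matrix
\begin{equation}\label{eq_matrix}
\mathcal M=\begin{pmatrix}
A'-b&\frac12(A-s')&\frac12(A+s')\\[2pt]
\frac12(A-s')&h-s&0\\[2pt]
\frac12(A+s')&0&s
\end{pmatrix}.
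\end{equation}
If $0<s<h$, the last inequality in \eqref{eq_ric} says that $\mathcal M$ is positive semidefinite.

\begin{lemma}\label{lem_dual}
Assume that \eqref{eq_linear} holds for all functions as in Lemma \ref{lem_cone}. Then statement {\rm(iii)} of Theorem \ref{teo_main} holds.
\end{lemma}

\begin{proof}
Suppose that \eqref{eq_ric} has no solution for some $C'>C$ and some $I_0$, and let $h=C'/w$. We work in the Banach space $C(I_0)\times C(I_0)\times C(I_0;\mathrm{Sym}_3(\R))$. As $A$ and $s$ range over $C^1(I_0)$, the triples $(A-a,\,s-c,\,\mathcal M)$ fill an affine subspace. By assumption this subspace misses the open convex cone of triples made of two positive functions and a positive definite matrix function. By the Hahn--Banach theorem, some nonzero continuous linear functional is nonnegative on the cone and nonpositive on the subspace.

This functional is represented by two nonnegative measures $M,K$ and by a positive semidefinite matrix of measures
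$$
\begin{pmatrix}Q&P&S\\P&E&*\\S&*&F\end{pmatrix},
$$
all finite and supported in $I_0$. For all $A,s\in C^1(I_0)$ we have
\begin{multline*}
\int(A-a)\,dM+\int(s-c)\,dK+\int(A'-b)\,dQ\\
+\int(A-s')\,dP+\int(A+s')\,dS+\int(h-s)\,dE+\int s\,dF\le0 .
\end{multline*}
The terms which are linear in $A$ must add up to zero, and so must those which are linear in $s$. This means that \eqref{eq_system} holds in the sense of distributions on $\R$. The remaining terms give
\begin{equation}\label{eq_viol}
C'\int\frac{dE}w\le\int a\,dM+\int b\,dQ+\int c\,dK.
\end{equation}

We claim that $E\ne0$. Otherwise $P=0$ by semidefiniteness, and integrating the second equation in \eqref{eq_system} over $\R$ gives $K=F=0$, whence $S=0$. The first equation becomes $Q'=M$. Integrating it gives $M=0$, and then $Q=0$ because $Q$ has compact support. So the functional would be zero.

Since $E\neq0$ and $C<C'$, \eqref{eq_viol} shows that our measures violate \eqref{eq_linear}. We convolve all of them with a nonnegative mollifier. This preserves the signs, the semidefiniteness and \eqref{eq_system}. If the support of the mollifier is small, we obtain functions as in Lemma \ref{lem_cone}. They still violate \eqref{eq_linear}, because $a,b,c$ and $1/w$ are continuous. This is a contradiction.
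\end{proof}

Lemma \ref{lem_cone} and Lemma \ref{lem_dual} together prove Proposition \ref{pr_wirtinger}.

\section{Proof of Theorem \ref{teo_main}}\label{sec_main}

We first derive the Wirtinger inequalities from the estimate in the plane. The point is that, for suitable weights and test functions built from a function $G$ with harmonic logarithm, the dual inequality is linear in $G$. It therefore passes to weak limits.

\begin{lemma}\label{lem_plane}
If $C$ is admissible for $n=q=1$, then the assumption of Proposition \ref{pr_wirtinger} is satisfied.
\end{lemma}

\begin{proof}
Let $t,\vp,\gamma,y$ be as in \eqref{eq_wirtinger}. We regard them as functions of $x=\mathrm{Re}\,z$ on the rectangle $T=\{0<\mathrm{Re}\,z<\ell,\ |\mathrm{Im}\,z|<r\}$. We set $\theta=a(t)t''+b(t)t'^2+c(t)\vp''$ and we fix $k\in C^\infty([0,\ell])$ with $k\ge1/w(t)$. Consider a finite product
\begin{equation}\label{eq_G}
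G(z)=e^{\alpha+\beta x}\prod_{i}\big|2\sinh N(z-x_i)\big|^{\kappa_i/N},\qquad \alpha,\beta,x_i\in\R,\quad \kappa_i,N>0.
\end{equation}
It has finitely many zeros in $T$, and $\log G$ is harmonic on $\Omega=T\setminus\{G=0\}$. Hence $\Phi=\vp-\log G$ is smooth and subharmonic on $\Omega$. The $1\times1$ matrix $\Theta$ associated in \eqref{eq_gen} with $t$ and $\Phi$ is $\theta/4$.

Given a real $Y\in C_c^\infty(\Omega)$, we apply \eqref{eq_gen} on $\Omega$, with weight $\Phi$, to $f=\frac14\theta Ye^{\Phi/2}d\bar z$. The solution $u$ satisfies
$$
\frac14\int\theta Y^2=-\int u\,\frac{\partial}{\partial\bar z}\big(Ye^{-\Phi/2}\big)
\le\Big(\frac C4\int\theta Y^2\Big)^{\frac12}\Big(\frac14\int k\,\big|\nabla Y-\tfrac12Y\nabla\Phi\big|^2\Big)^{\frac12},
$$
so that
\begin{equation}\label{eq_dualplane}
\int\theta Y^2\le C\int k\,\big|\nabla Y-\tfrac12Y\nabla\Phi\big|^2 .
\end{equation}

Inequality \eqref{eq_dualplane} extends to $Y=\eta\sqrt G$ with $\eta\in C_c^\infty(T)$ real. Indeed, near a zero $z_0$ the function $G$ is $|z-z_0|^\ve$ times a smooth positive function, for some $\ve>0$. Thus $\nabla Y$ and $Y\nabla\Phi$ are square integrable, and the gradient of a cut-off at distance $\rho$ from $z_0$ contributes a term of $L^2$ norm $O(\rho^{\ve/2})$. The same description shows that $G\in W^{2,1}_{\rm loc}(T)$. Moreover $\Delta G=|\nabla G|^2/G$ almost everywhere. With $X=\nabla\eta-\frac12\eta\nabla\vp$ we have
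$$
\nabla Y-\tfrac12Y\nabla\Phi=\sqrt G\,\big(X+\eta\nabla G/G\big),
$$
and \eqref{eq_dualplane} becomes
\begin{equation}\label{eq_linG}
\int_T\theta\eta^2G\le C\int_Tk\,\big(G|X|^2+2\eta X\cdot\nabla G+\eta^2\Delta G\big).
\end{equation}

After an integration by parts, both sides of \eqref{eq_linG} are integrals of $G$ against fixed bounded functions. So \eqref{eq_linG} is stable under convergence of $G$ in $L^1(T)$. As $N\to\infty$, the functions \eqref{eq_G} converge boundedly and almost everywhere to $\exp(\alpha+\beta x+\sum_i\kappa_i|x-x_i|)$. The exponent is an arbitrary piecewise affine convex function, and such functions approximate $\gamma$ uniformly. Hence \eqref{eq_linG} holds for $G=e^\gamma$, that is,
$$
\int_T\theta\eta^2e^\gamma\le C\int_Tk\,e^\gamma\big(|X+\eta\nabla\gamma|^2+\gamma''\eta^2\big).
$$
Finally we take $\eta=y\,e^{-\gamma/2}\sigma(\mathrm{Im}\,z)$, where $\sigma\in C_c^\infty(-r,r)$ and $\int\sigma^2=1$. We obtain
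$$
\int_0^\ell\theta y^2\,dx\le C\int_0^\ell k\,\Big(\big(y'-\tfrac12(\vp'-\gamma')y\big)^2+\gamma''y^2+\|\sigma'\|_{L^2}^2\,y^2\Big)dx .
$$
For large $r$ the norm $\|\sigma'\|_{L^2}$ can be made arbitrarily small. Letting also $k\to1/w(t)$ uniformly, we get \eqref{eq_wirtinger}.
\end{proof}

To return to $\C^n$ we use H\"ormander's theorem in the following form \cite[Th\'eor\`eme 4.1]{D}. Let $D\subset\C^n$ be bounded and pseudoconvex, let $\Phi$ be smooth and plurisubharmonic near $\overline D$, and let $g\in L^2(D)$ be a $\db$-closed $(0,q)$-form, $q\ge1$. Then the solution of $\db U=g$ which is orthogonal to $\ker\db$ in $L^2(D,e^{-\Phi})$ satisfies
\begin{equation}\label{eq_dem}
\int_D|U|^2e^{-\Phi}\le\int_D|g|^2_{L\Phi}\,e^{-\Phi}.
\end{equation}
The next lemma follows \cite{BC,C,Bl1}. We give the proof because we need its exact form.

\begin{lemma}\label{lem_twist}
Let $D\subset\C^n$ be bounded and pseudoconvex. Let $\vp,\psi,\chi$ be smooth real functions near $\overline D$, with $\vp$ and $\psi$ plurisubharmonic, and set $s=e^{\psi-2\chi}$. Let the function $h>s$ and the Hermitian matrix $\Theta$ be continuous on $\overline D$, and assume that
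\begin{equation}\label{eq_twist}
s\,L(\vp+\psi)\ge\Theta+\frac{sh}{h-s}\,\Gamma\chi .
\end{equation}
Then for every $\db$-closed $(0,q)$-form $f\in L^2(D)$ there is a solution of $\db u=f$ with
$$
\int_D\frac{|u|^2}h\,e^{-\vp}\le\int_D|f|^2_\Theta\,e^{-\vp}.
$$
\end{lemma}

\begin{proof}
All the weights involved are bounded above and below, so they define the same space $L^2(D)$. Let $\Phi=\vp+\psi$, and let $u$ be the solution of $\db u=f$ which is orthogonal to $\ker\db$ for the weight $e^{\chi-\Phi}$. Then $U=e^\chi u$ is orthogonal to $\ker\db$ for the weight $e^{-\Phi}$, and $\db U=e^\chi(f+\db\chi\wedge u)$. Since $e^{2\chi-\psi}=1/s$, \eqref{eq_dem} gives
$$
\int_D\frac{|u|^2}s\,e^{-\vp}\le\int_D|f+\db\chi\wedge u|^2_{sL\Phi}\,e^{-\vp}.
$$
We have $|\langle\db\chi\wedge u,\xi\rangle|^2\le|u|^2\,\Gamma\chi[\xi]$ for every $\xi$. Hence \eqref{eq_twist} and the definition of $|\cdot|_\Theta$ yield
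$$
|f+\db\chi\wedge u|^2_{sL\Phi}\le|f|^2_\Theta+\Big(\frac1s-\frac1h\Big)|u|^2 .
$$
The last term is integrable, and moving it to the left hand side proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo_main}]
Clearly (i) implies (ii), and (ii) implies (iii) by Lemma \ref{lem_plane} and Proposition \ref{pr_wirtinger}.

Assume (iii), and let $\Omega,t,\vp,f,\Theta$ be as in \eqref{eq_gen}. Fix $C'>C$, a pseudoconvex open set $D\Subset\Omega$, and a compact interval $I_0\subset I$ whose interior contains $t(\overline D)$. Let $h=C'/w$.

We may assume that the solution of \eqref{eq_ric} on $I_0$ is smooth. To see this, start from a solution $(A,s)$ corresponding to a constant in $(C,C')$, and replace it by $(A+\ve e^\tau,\,s+\ve\kappa)$, where $\kappa$ is a constant with $2\kappa>e^\tau$ on $I_0$. For small $\ve>0$ the new pair satisfies $A>a$ and $s>c$, and makes the matrix \eqref{eq_matrix} positive definite. These conditions survive approximation by polynomials in $C^1(I_0)$.

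We define $\psi$ and $\chi$ on $I_0$ by $\psi'=A/s$ and $2\chi=\psi-\log s$. Then $\chi'=(A-s')/(2s)$, and \eqref{eq_ric} gives
$$
s\psi''=A'-\frac{As'}s\ge b+\frac{(A-s')^2}{4}\Big(\frac1s+\frac1{h-s}\Big)=b+\frac{sh}{h-s}\,\chi'^2 .
$$
In particular $\psi$ is convex and nondecreasing, so $\psi(t)$ is plurisubharmonic. Evaluating all these functions at $t$, we find
$$
s\,L\big(\vp+\psi(t)\big)=s\,L\vp+A\,Lt+s\psi''\,\Gamma t\ge\Theta+\frac{sh}{h-s}\,\Gamma\big(\chi(t)\big).
$$
By Lemma \ref{lem_twist} there is a solution of $\db u=f$ on $D$ with
$$
\int_D|u|^2\,w(t)\,e^{-\vp}\le C'\int_\Omega|f|^2_\Theta\,e^{-\vp}.
$$
We now let $D$ exhaust $\Omega$ and $C'$ decrease to $C$. A subsequence of the solutions converges weakly in $L^2_{\rm loc}(\Omega)$. The limit solves $\db u=f$, and it satisfies \eqref{eq_gen} by lower semicontinuity.
\end{proof}

\section{Proofs of Theorem \ref{teo_hor} and Corollary \ref{cor_gz}}\label{sec_app}

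\begin{proof}[Proof of Theorem \ref{teo_hor}]
We may assume that $\Omega\subset\{|z|<R\}$. Let
$$
V_q(x)=\sum_{k\ge0}\frac{(-x)^k}{k!\,(k+q-1)!}=x^{-\frac{q-1}2}J_{q-1}(2\sqrt x).
$$
From the series, $V_q'=-V_{q+1}$ and $xV_q''+qV_q'+V_q=0$. Since $j_\nu$ increases with $\nu$, on $[0,j_{q-1}^2/4)$ we have $V_q>0$ and $V_q''=V_{q+2}>0$. Moreover $V_q/V_q(0)$ is the product of the factors $1-4x/j^2$, where $j$ runs over the positive zeros of $J_{q-1}$ (see \cite[Chapter XV]{W} for both facts). So $-\log V_q$ is convex and increasing on the same interval.

Set $\lambda=j_{q-1}^2/(4R^2)$ and $v(z)=V_q(\lambda|z|^2)$. On the ball $v$ is positive and $-\log v$ is plurisubharmonic. We have $Lv=\lambda V_q'\,\mathrm{Id}+\lambda^2V_q''\,\Gamma(|z|^2)$, while $\mathrm{Id}[\xi]=q|\xi|^2$ and $\Gamma(|z|^2)[\xi]\le|z|^2|\xi|^2$ for every $(0,q)$-covector $\xi$. Hence
$$
Lv[\xi]\le\lambda\big(qV_q'+\lambda|z|^2V_q''\big)|\xi|^2=-\lambda v|\xi|^2 .
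$$
So the matrix $\Theta=-Lv/v$ satisfies $|f|^2_\Theta\le|f|^2/\lambda$. In Lemma \ref{lem_twist} we choose
$$
\psi=-2\log v,\qquad\chi=-\log v+\tfrac12\log2,\qquad s=\tfrac12,\qquad h=1.
$$
Then $sL\psi=\Theta+\Gamma\chi$, and \eqref{eq_twist} holds for every smooth plurisubharmonic weight.

Given $\vp$ and $f$ as in \eqref{eq_hor}, we exhaust $\Omega$ by pseudoconvex open sets $D_\nu\Subset\Omega$. By convolution we find smooth plurisubharmonic functions $\vp_\nu$, defined near $\overline{D_\nu}$, which decrease to $\vp$. Lemma \ref{lem_twist} gives solutions $u_\nu$ on $D_\nu$ with
$$
\int_{D_\mu}|u_\nu|^2e^{-\vp_\mu}\le\int_{D_\nu}|u_\nu|^2e^{-\vp_\nu}\le\frac1\lambda\int_\Omega|f|^2e^{-\vp}\qquad(\mu\le\nu).
$$
We take a weak limit in $L^2_{\rm loc}$ as $\nu\to\infty$, and then let $\mu\to\infty$. This proves \eqref{eq_sharp}.

For the opposite inequality write $z=(z',z'')\in\C^q\times\C^{n-q}$, and let $B_r=\{|z'|<r\}$. We claim that
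\begin{equation}\label{eq_lower}
\overline{B_r}\times\{0\}\subset\Omega\quad\Longrightarrow\quad C_{\Omega,q}\ge 4r^2/j_{q-1}^2 .
\end{equation}
Take a real $y\in C_c^\infty(B_r)$, $y\ne0$, and apply \eqref{eq_hor} with
$$
f=y(z')\,d\bar z_1\wedge\dots\wedge d\bar z_q,\qquad\vp=N|z''|^2.
$$
One component of $\db u=f$ reads $\sum_{j\le q}\partial u_j/\partial\bar z_j=y$, where $\pm u_1,\dots,\pm u_q$ are distinct coefficients of $u$. We test it with $y(z')\sigma(z'')e^{-\vp}$, where $0\le\sigma\le1$ is smooth, has small support, and $\sigma(0)=1$. By the Cauchy--Schwarz inequality and \eqref{eq_hor},
$$
\|y\|_{L^2}^2\int_{\C^{n-q}}\sigma e^{-\vp}\le\frac12\sqrt{C_{\Omega,q}}\;\|y\|_{L^2}\|\nabla y\|_{L^2}\int_{\C^{n-q}}e^{-\vp}.
$$
(For $q=n$ both integrals are read as $1$.) As $N\to\infty$ we get $4\|y\|_{L^2}^2\le C_{\Omega,q}\|\nabla y\|_{L^2}^2$. The first Dirichlet eigenvalue of $B_r\subset\R^{2q}$ is $j_{q-1}^2/r^2$, and \eqref{eq_lower} follows.

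Letting $r\to R$ gives equality for the ball. A balanced domain of diameter $d$ lies in $\{|z|<d/2\}$, and for each $r<d/2$ it contains a closed complex disc of radius $r$ centred at the origin. Since $C_{\Omega,1}$ is invariant under unitary maps, \eqref{eq_sharp} and \eqref{eq_lower} give $C_{\Omega,1}=d^2/j_0^2$.
\end{proof}

\begin{remark}\label{rem_diam}
The bound $C_{\Omega,1}\le d^2/j_0^2$ fails for some domains which are not balanced. Let $\omega=z_2-z_1^2/2$ and $\Omega_\ve=\{|z_1|<1,\ |\omega|<\ve\}\subset\C^2$. In the volume preserving holomorphic coordinates $(z_1,\omega)$ this is a bidisc. If $|\zeta|,|\zeta'|<1$ and $x=|\zeta-\zeta'|^2$, the squared distance between $(\zeta,\zeta^2/2)$ and $(\zeta',\zeta'^2/2)$ is at most $x(2-x/4)\le4$. So the diameter of $\Omega_\ve$ tends to $2$ as $\ve\to0$. With $v=J_0(j_0|z_1|)$ and $\lambda=j_0^2/4$, we have $v_{z_1\bar z_1}=-\lambda v$, and
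$$
u=v_{z_1}-\frac{\lambda v\,z_1\bar\omega}{1+|z_1|^2}
\qquad\text{satisfies}\qquad
\db u=-\lambda v\,\frac{d\bar z_1+z_1\,d\bar z_2}{1+|z_1|^2}+O(\ve).
$$
The function $v_{z_1}$ is $\bar z_1$ times a function of $|z_1|$, hence it is orthogonal to holomorphic functions. On the unit disc $\int|v_{z_1}|^2=\lambda\int v^2$. Taking $\vp=0$ we conclude that
$$
\liminf_{\ve\to0}C_{\Omega_\ve,1}\ge\frac{\int v^2}{\lambda\int v^2(1+|z_1|^2)^{-1}}>\frac4{j_0^2}.
$$
Thus the supremum of $C_{\Omega,1}/d^2$ over all bounded pseudoconvex domains lies in $(1/j_0^2,\,2/j_0^2]$. We do not know its value.
\end{remark}

\begin{proof}[Proof of Corollary \ref{cor_gz}]
We apply Theorem \ref{teo_main} with $a=1/W$ and $b=c=0$. If \eqref{eq_gz} holds, we take $A=1/W$ and $s=W^{-2}\int_\tau^0W$. Then $0<sw\le1$, $A'=wA^2$ and $s'=A(2sw-1)$. For $C'>1$ and $h=C'/w$ we have $s<h$ and
$$
\frac{(A+s')^2}{4s}+\frac{(A-s')^2}{4(h-s)}=wA^2\Big(sw+\frac{(1-sw)^2}{C'-sw}\Big)\le A'.
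$$
So (iii) holds with $C=1$.

Conversely, let $C$ be admissible. Let $(A_\nu,s_\nu)$ solve \eqref{eq_ric} on $[-\nu,-1/\nu]$ with $h_\nu=(C+1/\nu)/w$. We use the identity
\begin{equation}\label{eq_square}
\frac{(A+s')^2}{4s}+\frac{(A-s')^2}{4(h-s)}=\frac{A^2}h+\frac h{4s(h-s)}\Big(s'+A-\frac{2sA}h\Big)^2 .
\end{equation}
Since $4s(h-s)\le h^2$, it gives
\begin{equation}\label{eq_defect}
A_\nu'-\frac{A_\nu^2}{h_\nu}\ge\frac1{h_\nu}\Big(s_\nu'+A_\nu-\frac{2s_\nu A_\nu}{h_\nu}\Big)^2\ge0 .
\end{equation}
In particular $-(1/A_\nu)'\ge1/h_\nu$. Together with $A_\nu\ge1/W$ this yields
$$
W(\tau)\ge\frac1{A_\nu(\tau)}\ge\frac1{C+1/\nu}\int_\tau^{-1/\nu}w .
$$
Letting $\nu\to\infty$ we see that $C\ge1$.

If $C=1$, the same inequalities show that $A_\nu\to1/W$ locally uniformly. Since $(1/W)'=w/W^2$, the integral of the left hand side of \eqref{eq_defect} over any compact interval tends to zero. So the expression in brackets in \eqref{eq_defect} tends to zero in $L^2_{\rm loc}$. Multiplying it by $W^2$, and using that $0<s_\nu<h_\nu$, we find that $(s_\nu W^2)'+W\to0$ in $L^2_{\rm loc}$. Therefore, for $\tau<\tau_1<0$,
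$$
\int_\tau^{\tau_1}W=\lim_{\nu\to\infty}\big(s_\nu(\tau)W(\tau)^2-s_\nu(\tau_1)W(\tau_1)^2\big)\le\frac{W(\tau)^2}{w(\tau)},
$$
and \eqref{eq_gz} follows as $\tau_1\to0$.
\end{proof}

\end{document}
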